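# Provable Acceleration at Every Image Size: Optimal Per-Pixel Rates for Score-based Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

A convolutional image prior can be applied to images of any size, and regularization by denoising (RED) reaches a given per-pixel accuracy in a number of iterations that does not depend on that size. Known accelerated guarantees lack this property. On an image with $d$ pixels, the $O(n^{-4/7})$ bound for restarted inertia (RISP) improves on RED only after order $d$ iterations.

We determine how much acceleration survives for large images. Measure stationarity by the $q$-th power mean of the gradient over pixels, with $1\le q\le2$. Suppose the derivatives of order $2,\dots,m$ are Lipschitz in the sup norm, as they are for smooth local priors, where $m\in\{2,3\}$. Then the optimal size-independent rate of deterministic first-order methods is
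$$\Theta\big(n^{-2/(2+q_*)}\big),\qquad q_*=\max\{q,\,1+1/m\}.$$
Acceleration is therefore possible exactly when $q<2$, and the rate $n^{-4/7}$ is attainable exactly when $q\le3/2$. A single-loop method attains it by replacing the global restart with a drag force on each pixel. The lower bound $n^{-2/(2+q)}$ already holds for linear inverse problems with one fixed, separable, infinitely smooth prior.

## 1 Introduction

Iterative image reconstruction combines a measurement model with an image prior. The prior is often a convolutional network, trained on small patches and deployed on much larger images. Each iteration on a large image is expensive, so this is where a smaller iteration count matters most.

Renaud, Hermant, Wei and Sun [1] proved that restarted inertia with score-based priors (RISP) improves the $O(n^{-1/2})$ stationarity rate of RED [2] to $O(n^{-4/7})$. Their largest reported speed-up is on a $1024\times1024$ image.

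However, the two guarantees behave differently as the number of pixels $d$ grows. The initial objective gap is typically proportional to $d$, while the Lipschitz constants of a convolutional prior stay fixed. The bound of RED on the root-mean-square gradient is then $O(n^{-1/2})$ for every $d$, whereas that of RISP becomes
$$O\big(d^{1/14}n^{-4/7}\big)=O\big((d/n)^{1/14}\,n^{-1/2}\big).\tag{1}$$
The proven gain thus begins at $n\approx d$, although reconstructions use far fewer iterations than pixels. This leads to our question: *can any method be provably faster than RED uniformly in the image size?*

**Contributions.** We answer the question for deterministic methods, with upper and lower bounds that match up to absolute constants. The answer depends on how the gradient is averaged over pixels. The optimal rates in the $q$-th power mean are as follows.

| Lipschitz in the sup norm | $1\le q\le\frac43$ | $\frac43\le q\le\frac32$ | $\frac32\le q\le2$ |
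|---|---|---|---|
| Hessian ($m=2$) | $n^{-4/7}$ | $n^{-4/7}$ | $n^{-2/(2+q)}$ |
| Hessian and third derivative ($m=3$) | $n^{-3/5}$ | $n^{-2/(2+q)}$ | $n^{-2/(2+q)}$ |

The first row is attained by inertia with *pixelwise drag*, which uses one score evaluation per iteration (Theorem 1). The remaining entries are attained by a restarted method that also uses objective values (Theorem 2). No entry can be improved (Theorem 3). The exponent $2/(2+q)$ is forced even by least squares with a separable $C^\infty$ prior (Theorem 4). Hence further smoothness or locality of the prior cannot help when $q\ge4/3$, and RED is optimal at $q=2$.

## 2 Background

**Inverse problems.** An image $x\in\mathbb R^d$ is estimated from data $y$ by minimizing $F=f+g$. Here $f$ is a data-fidelity term such as $\frac12|Ax-y|^2$, and $g$ is a regularizer with score $\mathsf S=-\nabla g$. We write $|\cdot|$ for the Euclidean norm.

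**Per-pixel quantities.** To compare images of different sizes, we set
$$\|x\|_q=\Big(\frac1d\sum_i|x_i|^q\Big)^{1/q},\qquad \langle x,x'\rangle=\frac1d\sum_ix_ix_i',\qquad \bar F=\frac Fd .$$
These norms increase with $q$, and $\|x\|_\infty=\max_i|x_i|$. The vector $\nabla F$ is the usual gradient, so the derivative of $\bar F$ in direction $h$ is $\langle\nabla F,h\rangle$. A bound $\|\nabla F\|_q\le\varepsilon$ implies that $|\partial_iF|>t$ on at most a fraction $(\varepsilon/t)^q$ of the pixels.

**RED and RISP.** Suppose the gradient is $L$-Lipschitz and the initial gap is $\Delta d$. Then RED returns a point with $\|\nabla F\|_2\le\sqrt{2L\Delta/n}$ [1, Proposition 1]. If the Hessian is also $\rho$-Lipschitz, the leading term of the RISP bound on $|\nabla F|$ is a multiple of $(\Delta d)^{4/7}L^{2/7}\rho^{1/7}n^{-4/7}$ [1, Theorem 1], which gives (1). The condition $\theta<1$ on the inertia parameter in that theorem requires $n>256\,\Delta\rho^2d/L^3$.

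**Nonconvex acceleration.** In the Euclidean norm, $O(\varepsilon^{-7/4})$ gradients suffice under a Lipschitz Hessian [5], and $O(\varepsilon^{-5/3}\log(1/\varepsilon))$ suffice under a Lipschitz third derivative [4]. Zhou [10] proved that both exponents are optimal. Like (1), these bounds deteriorate with $d$ when the gap is proportional to $d$. Appendix A discusses related work and the techniques we borrow.

## 3 Inertia with Pixelwise Control

RISP restarts when the trajectory of the whole image has covered a fixed Euclidean distance. On a large image, this happens when a typical pixel has barely moved. We control the motion in a per-pixel norm $\|\cdot\|_r$ instead, where $r\ge2$ is conjugate to $q_*$. Both algorithms are written with unit stepsize, and Section 4 gives the rescaling.

The first algorithm brakes each pixel according to its own speed.

> **Algorithm 1 (pixelwise drag).** Input: $x^0$, $r\in[2,3]$, $\beta>0$ and integers $K,J\ge1$. Set $v^0=0$.
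>
> 1. For $k=0,\dots,2KJ-1$:
>    - Set $z^k=x^k+\frac12v^k$ and $u=v^k-\big(\nabla f(z^k)-\mathsf S(z^k)\big)$.
>    - For each pixel $i$, let $v_i^{k+1}$ be the real solution $w$ of $w+\beta|w|^{r-2}w=u_i$.
>    - Set $x^{k+1}=x^k+v^{k+1}$.
> 2. Choose $j\in\{0,\dots,J-1\}$ minimizing $\sum_{k=1}^{2K}\|v^{2Kj+k}\|_r^r$.
> 3. Return $\hat z=\sum_{k=1}^{2K-1}\omega_kz^{2Kj+k}$, where $\omega_k=\min\{k,2K-k\}/K^2$.

For $r=3$ the pixel update is $w=2u_i/(1+\sqrt{1+4\beta|u_i|})$. The method then discretizes a heavy ball with quadratic drag,
$$\ddot x_i+\beta|\dot x_i|\dot x_i+\partial_iF(x)=0 .$$
A pixel loses a constant fraction of its speed over the distance $1/\beta$, which plays the role of a restart radius for that pixel.

The second algorithm exploits one more derivative. Each epoch runs an accelerated method on shrinking balls and then probes along lines for a decrease caused by negative curvature. Its minimization steps are convex problems that involve no further evaluation of $F$.

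> **Algorithm 2 (probed restarts).** Input: $p_0=x^0$, $r\in[3,4]$, $B>0$ and an integer $K\ge1$. Set
> $$T=\lceil\log_2K\rceil,\quad K_j=\lceil2^{-j}K\rceil,\quad R_j=8^{-j}B/4,\quad\delta_j=128\cdot2^{-j}B^{r-1}.$$
>
> 1. For $j=0,\dots,T$:
>    - Let $h_j(x)=\sum_{i\le j}\delta_i\|x-p_i\|_r$ if $\|x-p_i\|_r\le R_i$ for all $i\le j$, and $h_j(x)=+\infty$ otherwise. Let $\Psi_j=\bar F+h_j$.
>    - Start from $x^0=u^0=p_j$. For $k=0,\dots,K_j-1$, with $\tau_k=2/(k+2)$, set
>    $$z^k=(1-\tau_k)x^k+\tau_ku^k,$$
>    $$u^{k+1}=\arg\min_u\big\{\langle\nabla F(z^k),u\rangle+h_j(u)+\tfrac{\tau_k}2\|u-u^k\|_2^2\big\}.$$
>    Let $x^{k+1}$ be whichever of $x^k$ and $(1-\tau_k)x^k+\tau_ku^{k+1}$ has the smaller $\Psi_j$.
>    - Set $p_{j+1}=x^{K_j}$.
> 2. Set $\hat x=\arg\min_u\{\langle\nabla F(p_{T+1}),u\rangle+h_T(u)+\frac12\|u-p_{T+1}\|_2^2\}$.
> 3. For each $z^k$ of each stage, and each $x\in\{x^k,\hat x\}$ different from $z^k$, evaluate $F$ at the two *probes* $z^k\pm B(x-z^k)/\|x-z^k\|_r$.
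> 4. If $\hat x$ or a probe satisfies $\bar F\le\bar F(p_0)-B^r$, restart with that point as $p_0$. Otherwise return $\hat x$.

## 4 Theoretical Analysis

We first establish size-independent rates for the two algorithms and then show that they are optimal.

### 4.1 Convergence Rates

**Assumption 1.** The score is a gradient field, $\mathsf S=-\nabla g$, and $\bar F(x^0)-\inf\bar F\le\Delta$.

Thus $\Delta$ is the initial gap per pixel.

**Assumption 2 (of order $m$).** $F$ is $C^{m+1}$, and there are $L,\ell>0$ such that, for $j=2,\dots,m+1$ and all arguments,
$$\big|\nabla^jF(x)[a_1,\dots,a_{j-2},h,k]\big|\le L\ell^{2-j}\,\|a_1\|_\infty\cdots\|a_{j-2}\|_\infty\,|h|\,|k| .$$

For $m=2$, this says that the gradient is $L$-Lipschitz and that $\|\nabla^2F(x)-\nabla^2F(x')\|_{\rm op}\le\rho\|x-x'\|_\infty$ with $\rho=L/\ell$. Least squares satisfies the assumption with $L=\|A\|_{\rm op}^2$ and any $\ell$, however nonlocal $A$ is.

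Local priors satisfy it with constants independent of $d$. Let $g=\sum_Pg_P(x_P)$, where each pixel lies in at most $\nu$ patches $P$ and each $g_P$ satisfies the bound with constants $(L_0,\ell)$. Since $\sum_P|h_P||k_P|\le\nu|h||k|$, the function $g$ satisfies it with $(\nu L_0,\ell)$. This covers convolutional energies whose activations and output penalty have bounded derivatives of orders $1$ to $m+1$.

The gradient-step regularizer [3] with smooth activations is also a sum of patch terms. Its residual is unbounded, so it is covered after each term is smoothly truncated outside a bounded range of pixel values.

Replacing $F$ by $F(\ell\,\cdot)/(L\ell^2)$ reduces the problem to $L=\ell=1$, which we assume from now on. For $m\in\{2,3\}$, $q\in[1,2]$ and $\varepsilon>0$, define
$$q_*=\max\Big\{q,1+\frac1m\Big\},\qquad r=\frac{q_*}{q_*-1},\qquad n_*=\Delta\,\varepsilon^{-1-q_*/2}.$$
In the original units, $n_*=\frac{L\Delta}{\varepsilon^2}\big(\frac{\varepsilon}{L\ell}\big)^{1-q_*/2}$. The first factor is the complexity of RED.

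**Theorem 1.** *Let Assumptions 1–2 hold with $m=2$. Let $q\in[1,2]$ and $0<\varepsilon\le1$ with $\varepsilon^{q_*}\le\Delta$. Set $K=\lceil\varepsilon^{q_*/2-1}\rceil$, $J=\lceil\Delta\varepsilon^{-q_*}\rceil$ and $\beta=10K^{r-1}$. Then, for every $d$, Algorithm 1 uses at most $8n_*$ gradients and returns a point with*
$$\|\nabla F(\hat z)\|_q\le14\varepsilon .$$

The proof is in Appendix C. For $q\le3/2$ we have $n_*=\Delta L^{1/2}\rho^{1/4}\varepsilon^{-7/4}$. This is the complexity of RISP with both the gap and the gradient now measured per pixel.

**Theorem 2.** *Let Assumptions 1–2 hold with $m=3$. Let $q\in[1,3/2]$ and $0<\varepsilon\le1$ with $\varepsilon^{q_*}\le\Delta$. Set $K=\lceil\varepsilon^{q_*/2-1}\rceil$ and $B=\varepsilon^{q_*-1}$. Then, for every $d$, Algorithm 2 uses at most $84n_*$ evaluations of $(F,\nabla F)$ and returns a point with*
$$\|\nabla F(\hat x)\|_q\le260\varepsilon .$$

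The proof is in Appendix D. For $m=3$ and $q\ge3/2$, Theorem 1 already gives the required bound.

### 4.2 Lower Bounds

A *deterministic method* knows $d$ and the problem constants. It queries $(F,\nabla F)$ at arbitrary, adaptively chosen points and may return any point. Computation between queries is free. We take $x^0=0$.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $m\in\{2,3\}$, $q\in[1,2]$, $0<\varepsilon\le c$, $\varepsilon^{q_*}\le c\Delta$ and $d\ge Cn_*^2/\varepsilon^2$. For every deterministic method making at most $cn_*$ queries, there is an $F$ satisfying Assumptions 1–2 on which the output has $\|\nabla F\|_q>\varepsilon$.*

The proof is in Appendix E. Theorems 1–3 show that the size-independent complexity is $\Theta(n_*)$, which gives the table in Section 1. The hard functions of Theorem 3 have nonlocal nonlinearities. The next theorem obtains the exponent $2/(2+q)$ without them.

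**Theorem 4.** *There are absolute constants $c,C>0$ and a function $\psi\in C^\infty(\mathbb R)$, bounded below and with bounded derivatives of every order at least two, with the following property. Let $q\in[1,2]$ and $n\ge1$, and let $d\ge Cn^2$ be even. For every deterministic method making at most $n$ queries, there are $A$ and $y$ with $\|A\|_{\rm op}\le4$ such that*
$$F(x)=\tfrac12|Ax-y|^2+\sum_{i\le d/2}\psi(x_i)$$
*satisfies $\bar F(0)-\inf\bar F\le3$, and the output has*
$$\|\nabla F\|_q\ge c\,n^{-2/(2+q)} .$$

The proof is also in Appendix E. The prior acts pixel by pixel on one channel of a two-channel image, and the method may know it completely. The forward model is accessed only through the queries.

**Remark 1.** No size-independent guarantee exists for $q>2$. Take the instances of Theorem 4 with exponent $2$ on $d_0$ pixels. For an integer $\lambda\ge1$, consider $\lambda^2F(x'/\lambda)$, where $x'$ consists of the first $d_0$ of $\lambda^2d_0$ pixels. The constants in Assumptions 1–2 do not increase. A method for these functions induces a method for the original ones, so its worst-case error is at least $c\lambda^{1-2/q}n^{-1/2}$. This is unbounded in $\lambda$.

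## 5 Conclusion

Inertia provably accelerates reconstruction at every image size, provided stationarity is measured in a mean weaker than the root mean square. The optimal exponent is $2/(2+q)$ until it saturates, at $q=3/2$ under a Lipschitz Hessian and at $q=4/3$ under a Lipschitz third derivative.

These are worst-case results, and we report no experiments. The lower bounds concern deterministic methods and images with at least order $n^2$ pixels. We leave open randomized methods, intermediate image sizes, and the exact rate for a fixed separable prior when $q<4/3$.

# Appendix: Proofs

## A Extended Related Works

**Two norms.** Pointwise nonlinearities are smooth in $L^\infty$ but generally not in $L^2$. In optimal control this is known as the two-norm discrepancy [18], and it is the source of the factor $d^{1/14}$ in (1). Lemma 1 quantifies the smoothness that remains in $L^r$. The exponent in Theorem 1 agrees with the Euclidean upper bound of [6] for an $(r-2)$-Hölder Hessian. That bound does not apply uniformly in $d$ here, because the Hölder constant in $\|\cdot\|_2$ can diverge with $d$. Coordinatewise schemes with $\ell_1$ guarantees appear in stochastic nonsmooth optimization [13].

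**Inertial methods.** Averaging iterates to obtain a small gradient follows [5, 6, 13]. The query point $x^k+\frac12v^k$ is used in [7]. Ushiyama and Sato [8] replace restarts by a velocity control based on the global Euclidean speed. Nonlinear damping in continuous time is studied in [14].

Algorithm 2 combines the negative-curvature certificates of [4], the accelerated iteration of [15], and accumulated regularization [16, 17]. Its penalties are norms, as in Ekeland's variational principle.

**Lower bounds.** We use the resisting-oracle technique of [9]. Separating nonlinear elements by long quadratic chains is Zhou's idea [10], and his bounds were extended to randomized methods in [11, 12]. The saturated complexity exponents $7/4$ and $5/3$ in Theorem 3 are those of [10], and the exponent $2$ at $q=2$ is that of [9]. Our additions are the confinement of the nonlinearity to few pixels, which produces the exponent $1+q/2$, and its realization by a fixed separable prior.

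## B Preliminaries

We use the multilinear Riesz–Thorin theorem [19, Theorem 4.4.1]. It states that the norm of a complex multilinear form on $L^{p_1}\times\dots\times L^{p_j}$ is a log-convex function of $(1/p_1,\dots,1/p_j)$.

**Lemma 1.** *Let Assumption 2 hold with $m\in\{2,3\}$, and let $r\in[m,m+1]$. Then*
$$\big|(\nabla^m\bar F(x+h)-\nabla^m\bar F(x))[k_1,\dots,k_m]\big|\le2^m\|h\|_r^{r-m}\prod_i\|k_i\|_r .$$

*Proof.* Let $j\in\{m,m+1\}$. A real matrix has the same operator norm over $\mathbb R$ and $\mathbb C$. Splitting the sup-norm arguments into real and imaginary parts, we see that the complexified form $\nabla^j\bar F(x)$ has norm at most $2^{j-2}$ when two exponents equal $2$ and the others equal $\infty$. By symmetry, the two can be in any positions. These tuples are the vertices of the polytope $\{\sum_i1/p_i=1,\ 0\le1/p_i\le\frac12\}$. By interpolation, the bound $2^{j-2}$ holds on the whole polytope.

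Write $h=h'+h''$, where $h'$ keeps the entries of modulus at most $1$. Let $a=r/(r-m)\ge r$, with $a=\infty$ if $r=m$. Then
$$\|h'\|_a\le\|h\|_r^{r-m},\qquad\|h''\|_2\le\|h\|_r^{r/2}.$$

Integrating $\nabla^{m+1}\bar F$ along $h'$, with exponents $(a,r,\dots,r)$, bounds $\nabla^m\bar F(x+h')-\nabla^m\bar F(x)$ on $(L^r)^m$ by $2^{m-1}\|h\|_r^{r-m}$.

The form $\nabla^m\bar F(x+h)-\nabla^m\bar F(x+h')$ has norm at most $2^{m-1}$ on $(L^m)^m$. Integrating along $h''$, with exponents $(2,2m,\dots,2m)$, shows that it has norm at most $2^{m-1}\|h''\|_2$ on $(L^{2m})^m$. Interpolating with weight $\vartheta=2(r-m)/r\in[0,1]$ bounds its norm on $(L^r)^m$ by $2^{m-1}\|h''\|_2^\vartheta\le2^{m-1}\|h\|_r^{r-m}$. Adding the two bounds proves the lemma. ∎

## C Convergence Analysis of Algorithm 1

Here $r\in[2,3]$, and $\|\cdot\|$ denotes $\|\cdot\|_r$. Lemma 1, integration and duality give
$$\|\nabla F(x+h)-\nabla F(x)-\nabla^2F(x)h\|_{q_*}\le\tfrac4{r-1}\|h\|^{r-1},\tag{2}$$
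$$\bar F(x+h)\le\bar F(x)+\langle\nabla F(x),h\rangle+\tfrac12\langle\nabla^2F(x)h,h\rangle+2\|h\|^r.\tag{3}$$
Let $D(v)_i=|v_i|^{r-2}v_i$, so that $\langle D(v),v\rangle=\|v\|^r$ and $\|D(v)\|_{q_*}=\|v\|^{r-1}$. The iteration reads
$$\nabla F(z^k)=v^k-v^{k+1}-\beta D(v^{k+1}).\tag{4}$$

**Lemma 2.** *If $\beta\ge10$, then $\sum_{k=1}^n\|v^k\|^r\le2\Delta/\beta$ for every $n$.*

*Proof.* Write $H_k=\nabla^2F(x^k)$, $v=v^k$ and $w=v^{k+1}$. Apply (3) with $h=w$ and (2) with $h=v/2$ to obtain
$$\bar F(x^{k+1})-\bar F(x^k)\le\langle\nabla F(z^k),w\rangle+\tfrac12\langle H_k(w-v),w\rangle+2\|w\|^r+2\|v\|^{r-1}\|w\|.$$
By (4),
$$\langle\nabla F(z^k),w\rangle=\tfrac12\|v\|_2^2-\tfrac12\|w\|_2^2-\tfrac12\|w-v\|_2^2-\beta\|w\|^r.$$
By polarization, Lemma 1 and $\|H_k\|_{\rm op}\le1$,
$$\tfrac12\langle H_k(w-v),w\rangle\le\tfrac14\langle H_{k+1}w,w\rangle+\|w\|^r-\tfrac14\langle H_kv,v\rangle+\tfrac14\|w-v\|_2^2.$$
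Hence the energy $E_k=\bar F(x^k)+\frac12\|v^k\|_2^2-\frac14\langle H_kv^k,v^k\rangle$ satisfies
$$E_{k+1}-E_k\le-(\beta-3)\|v^{k+1}\|^r+2\|v^k\|^{r-1}\|v^{k+1}\|.$$
Since $v^0=0$, Hölder's inequality gives $\sum_{k<n}\|v^k\|^{r-1}\|v^{k+1}\|\le\sum_{k=1}^n\|v^k\|^r$. Moreover $E_0=\bar F(x^0)$ and $E_n\ge\inf\bar F$. Summing yields $(\beta-5)\sum_{k=1}^n\|v^k\|^r\le\Delta$, and $\beta-5\ge\beta/2$. ∎

**Proof of Theorem 1.** Relabel the selected block as $k=1,\dots,2K$, and let $V^r=\frac1{2K}\sum_k\|v^k\|^r$. By Lemma 2, $2KV^r\le2\Delta/(\beta J)$. Therefore
$$(KV)^r\le\varepsilon^{q_*}/10.\tag{5}$$

The weights satisfy $\sum_k\omega_k=1$, $\omega_0=\omega_{2K}=0$, $\omega_k\le1/K$ and $|\omega_k-\omega_{k-1}|=K^{-2}$. Summing (4) by parts gives
$$\Big\|\sum_k\omega_k\nabla F(z^k)\Big\|_{q_*}\le\frac1{K^2}\sum_{k=1}^{2K}\|v^k\|+\frac\beta K\sum_{k=1}^{2K}\|v^k\|^{r-1}\le\frac{2V}K+20(KV)^{r-1}.$$

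For $k<l$ in the block, $z^l-z^k=\sum_{k<i\le l}v^i+\frac12(v^l-v^k)$, which has norm at most $3KV$. Hence $\|z^k-\hat z\|\le3KV$. Apply (2) at $\hat z$ and average. The linear terms cancel, so
$$\Big\|\nabla F(\hat z)-\sum_k\omega_k\nabla F(z^k)\Big\|_{q_*}\le\frac{4\cdot3^{r-1}}{r-1}(KV)^{r-1}\le18(KV)^{r-1}.$$

By (5), $(KV)^{r-1}\le\varepsilon/3$ and $2V/K\le2\cdot10^{-1/3}\varepsilon^{q_*-1}K^{-2}\le\varepsilon$. Thus
$$\|\nabla F(\hat z)\|_q\le\|\nabla F(\hat z)\|_{q_*}\le\varepsilon+\tfrac{38}3\varepsilon\le14\varepsilon.$$
The number of gradients is $2KJ\le8n_*$. ∎

## D Convergence Analysis of Algorithm 2

Here $r\in[3,4]$ and $\|\cdot\|=\|\cdot\|_r$. The parameters satisfy
$$B^{r-1}=\varepsilon,\qquad B^r=\varepsilon^{q_*},\qquad K^{-2}\le B^{r-2}.$$
We first show that a violation of approximate convexity triggers a restart. We then show that an epoch without restart ends at a point with small gradient.

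### D.1 Probes detect nonconvexity

**Lemma 3.** *Let $0<s=\|x-z\|\le B/2$ and $e=(x-z)/s$. If*
$$\bar F(x)<\bar F(z)+\langle\nabla F(z),x-z\rangle-4B^{r-2}s^2,$$
*then $\min_\pm\bar F(z\pm Be)\le\bar F(x)-B^r$.*

*Proof.* By Lemma 1,
$$\gamma(t):=\bar F(z+te)=a_0+a_1t+a_2t^2+a_3t^3+\mathcal R(t),\qquad|\mathcal R(t)|\le\frac{8|t|^r}{r(r-1)(r-2)}\le\tfrac43|t|^r.$$
The hypothesis gives $a_2+a_3s<-4B^{r-2}+\frac43s^{r-2}\le-\frac{10}3B^{r-2}$. With $\lambda=(B+s)/(2B)$,
$$\lambda\gamma(B)+(1-\lambda)\gamma(-B)-\gamma(s)=(a_2+a_3s)(B^2-s^2)+\lambda\mathcal R(B)+(1-\lambda)\mathcal R(-B)-\mathcal R(s).$$
The right side is at most $(-\frac52+\frac43+\frac16)B^r=-B^r$. ∎

### D.2 An epoch without restart

Stage $j$ does not increase $\Psi_j$, and $\Psi_{j+1}(p_{j+1})=\Psi_j(p_{j+1})$. The final proximal step satisfies
$$\Psi_T(\hat x)\le\Psi_T(p_{T+1})-\tfrac12\|\hat x-p_{T+1}\|_2^2.\tag{6}$$
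Since $\bar F\le\Psi_0\le\dots\le\Psi_T$, every $x^k$ and $\hat x$ has $\bar F\le\bar F(p_0)$. For the same reason,
$$\Psi_0(\hat x)\le\bar F(p_0),\qquad\Psi_{j+1}(\hat x)\le\Psi_j(p_{j+1})\quad(j<T).\tag{7}$$

**Lemma 4.** *If the epoch does not restart, then $\Psi_j(p_{j+1})-\Psi_j(\hat x)<2\cdot16^{-j}B^r$ for $j=0,\dots,T$.*

*Proof.* Fix $j$. Let $\alpha=4B^{r-2}$, and let $\lambda_k$ be the linearization of $\bar F$ at $z^k$. The iterates of the stage and $\hat x$ lie in the ball of radius $R_j\le B/4$ around $p_j$. Also $\|x^k-z^k\|\le2\tau_kR_j$. No probe triggered a restart, so Lemma 3 gives
$$\lambda_k(x^k)\le\bar F(x^k)+4\alpha\tau_k^2R_j^2,\qquad\lambda_k(\hat x)\le\bar F(\hat x)+4\alpha R_j^2.$$

Put $a_k=\|\hat x-u^k\|_2^2\le4R_j^2$. We use the Lipschitz gradient and the convexity of $h_j$, and then the strong convexity of the problem defining $u^{k+1}$:
$$\begin{aligned}\Psi_j(x^{k+1})&\le(1-\tau_k)(\lambda_k+h_j)(x^k)+\tau_k(\lambda_k+h_j)(u^{k+1})+\tfrac{\tau_k^2}2\|u^{k+1}-u^k\|_2^2\\&\le(1-\tau_k)(\lambda_k+h_j)(x^k)+\tau_k(\lambda_k+h_j)(\hat x)+\tfrac{\tau_k^2}2(a_k-a_{k+1}).\end{aligned}$$
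Let $D_k=\Psi_j(x^k)-\Psi_j(\hat x)-5\alpha R_j^2$. Since $(1-\tau_k)\tau_k\le\frac14$, we obtain $D_{k+1}\le(1-\tau_k)D_k+\frac{\tau_k^2}2(a_k-a_{k+1})$. Equivalently,
$$(k+1)(k+2)D_{k+1}\le k(k+1)D_k+\frac{2(k+1)}{k+2}(a_k-a_{k+1}).$$
The last coefficient increases with $k$ and is less than $2$. Summation by parts therefore gives $K_j(K_j+1)D_{K_j}\le8R_j^2$. Hence
$$\Psi_j(p_{j+1})-\Psi_j(\hat x)\le(20+8\cdot4^j)B^{r-2}R_j^2\le\tfrac74\,16^{-j}B^r.\qquad∎$$

### D.3 Proof of Theorem 2

Consider an epoch without restart. We claim that $\hat x$ is interior to every ball. By (7) and the absence of a restart,
$$\delta_0\|\hat x-p_0\|\le\bar F(p_0)-\bar F(\hat x)<B^r<\delta_0R_0.$$
For $j<T$, (7) and Lemma 4 give
$$\delta_{j+1}\|\hat x-p_{j+1}\|=\Psi_{j+1}(\hat x)-\Psi_j(\hat x)<2\cdot16^{-j}B^r=\delta_{j+1}R_{j+1}.$$
This proves the claim.

The optimality condition for $\hat x$ therefore reads
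$$\nabla F(p_{T+1})+(\hat x-p_{T+1})+\zeta=0,\qquad\|\zeta\|_{q_*}\le\sum_j\delta_j\le256\varepsilon.$$
By (6) and Lemma 4, $\frac12\|\hat x-p_{T+1}\|_2^2\le2K^{-2}B^r\le2\varepsilon^2$. Consequently
$$\|\nabla F(\hat x)\|_q\le256\varepsilon+2\|\hat x-p_{T+1}\|_2\le260\varepsilon.$$

Each restart lowers $\bar F$ by at least $\varepsilon^{q_*}$, so there are at most $2\Delta\varepsilon^{-q_*}$ epochs. An epoch has $\sum_jK_j\le3K$ steps. Each step costs at most six evaluations, including its probes, and three further evaluations are needed at $p_0$, $p_{T+1}$ and $\hat x$. The total is at most $21K\cdot2\Delta\varepsilon^{-q_*}\le84n_*$. ∎

## E Proofs of the Lower Bounds

### E.1 Proof sketch

We build $N$ switches joined by quadratic links of length $K$. At an approximately stationary point, each switch turns on the next one. A method advances only one chain variable per query, so it needs about $NK$ queries to reach the last switch. Before that, a residual force must remain on some switch or in some link.

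If a switch occupies a fraction $p$ of the pixels, a residual on it has norm at least of order $p^{1/q}$. The links are spread over a constant fraction of the image, and a residual in one has norm at least of order $\sqrt p/K$. Both equal $\varepsilon$ when $p=\varepsilon^q$ and $K=\varepsilon^{q/2-1}$. The gap allows $N\approx\Delta/p$ switches, which gives $NK\approx\Delta\varepsilon^{-1-q/2}$.

### E.2 A chain of switches

Fix a nondecreasing $\chi\in C^\infty(\mathbb R)$ with $\chi=0$ on $(-\infty,\frac1{10}]$ and $\chi=1$ on $[\frac15,\infty)$. Define
$$G(t)=\chi(t)+\frac t{1000},\qquad\varphi(u)=\int_0^uG^{-1}(t)\,dt,\qquad\psi(u)=\varphi(u)-2u^2.$$
Then $\varphi(0)=\varphi'(0)=0$, and $\varphi''$ is smooth and constant outside a compact set. So all derivatives of $\varphi$ of order at least two are bounded. Also $\varphi(u)\ge500(|u|-1)_+^2\ge2u^2-4$, so $\psi\ge-4$. Let $\Gamma=\sup G'\ge1$ and $\sigma=1/(1000\Gamma)$.

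Given $\mu>0$, call $\xi\in[-\frac1{40},1]^s$ *admissible* if
$$\sum_i\xi_i^+\le\mu,\qquad\sum_i\xi_i^-\le\mu,\qquad\#\{i:\xi_i=1\}\ge0.9\mu.$$

For $j=1,\dots,N$, switch $j$ has variables $u_j\in\mathbb R^s$, an admissible pattern $\xi_j$, and state $c_j=\mu^{-1}\sum_i\xi_{j,i}u_{j,i}$. Set $c_0=1$. Link $j$ has variables $t_{j,0},\dots,t_{j,K}$, and we write $w_{j,l}=\sqrt K\,t_{j,l}$. Define
$$Q=\sum_{j=1}^N\Big[\tfrac12t_{j,0}^2+\tfrac12t_{j,K}^2+\tfrac K2\sum_{l=1}^K(t_{j,l}-t_{j,l-1})^2-c_{j-1}t_{j,0}-c_jt_{j,K}\Big],$$
$$\Phi=Q+\frac1\mu\sum_{j,i}\varphi(u_{j,i}).$$

Order the $M=N(K+2)$ *chain variables* as
$$w_{1,0},\dots,w_{1,K},\,c_1,\,w_{2,0},\dots,w_{N,K},\,c_N.$$
In these variables the Hessian of $Q$ is tridiagonal with norm at most $4$. The only linear term involves $w_{1,0}$. Completing squares and using $c_j^2\le2|u_j|^2/\mu$ gives
$$Q+\frac2\mu\sum_j|u_j|^2\ge-\frac12.\tag{8}$$

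**Lemma 5.** *If $c_N=0$, then either $\sum_i|\partial_{u_{j,i}}\Phi|\ge\sigma$ for some $j$, or $|\nabla_w\Phi|\ge\sigma/(2K)$.*

*Proof.* Suppose both alternatives fail.

**(i) Links.** For every $j$, we have $\sum_l|\partial_{t_{j,l}}\Phi|\le\sqrt{K(K+1)}\,|\nabla_w\Phi|\le\sigma$. Direct computation gives
$$\sum_l\partial_{t_{j,l}}\Phi=t_{j,0}+t_{j,K}-c_{j-1}-c_j,$$
$$\sum_l\Big(1-\frac{2l}K\Big)\partial_{t_{j,l}}\Phi=3(t_{j,0}-t_{j,K})-c_{j-1}+c_j.$$
Thus $t_{j,0}$ is within $\sigma$ of $(2c_{j-1}+c_j)/3$, and $t_{j,K}$ is within $\sigma$ of $(c_{j-1}+2c_j)/3$.

Let $h_j=t_{j,K}+t_{j+1,0}$, with $t_{N+1,0}=0$. For $j<N$, the number $h_j$ is within $2\sigma$ of $(c_{j-1}+4c_j+c_{j+1})/3$. For $j=N$, it is within $2\sigma$ of $(c_{N-1}+2c_N)/3$.

**(ii) Switches.** We have $\mu\,\partial_{u_{j,i}}\Phi=\varphi'(u_{j,i})-h_j\xi_{j,i}$, so
$$u_{j,i}=G\big(h_j\xi_{j,i}+\mu\,\partial_{u_{j,i}}\Phi\big).$$
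Put $b_j=\mu^{-1}\sum_i\xi_{j,i}\chi(h_j\xi_{j,i})\in[-1,1]$. Since $\sum_i\xi_{j,i}^2\le2\mu$ and $\Gamma\sigma=0.001$,
$$|c_j-b_j|\le|h_j|/500+0.001.$$
Let $\bar c=\max_{0\le j\le N}|c_j|$. Part (i) gives $|h_j|\le2\bar c+2\sigma$, and the last display then gives $\bar c\le1.01$. Hence $|h_j|\le3$ and $|c_j-b_j|\le0.01$.

If $\xi_{j,i}<0$, then $h_j\xi_{j,i}\le3/40<1/10$, so this index contributes nothing to $b_j$. Therefore $b_j\ge0$ and $c_j\ge-0.01$ for all $j$.

**(iii) Propagation.** If $c_{j-1}\ge0.89$, then $h_j\ge(0.89-0.05)/3-2\sigma>1/5$. Admissibility gives $b_j\ge0.9$, so $c_j\ge0.89$. Starting from $c_0=1$, we obtain $c_N\ge0.89$, a contradiction. ∎

### E.3 Hiding the chain

**The resisting oracle.** In both constructions, each chain variable is a linear functional of the image, specified by a direction. Apart from $Q$, the objective contains only terms $\varphi(c_j)$ or terms that do not depend on the directions.

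After the $i$-th query, we choose the $i$-th direction orthogonal to the first $i$ queries. All later directions will also be orthogonal to these queries. So the chain variables numbered $i,\dots,M$ vanish at query $i$. Since $Q$ is tridiagonal and $\varphi'(0)=0$, the value and gradient at that query depend only on the first $i$ directions.

The answers are therefore consistent with the completed function. For a method with at most $M-1$ queries, treat the output as query $M$. The output then has $c_N=0$.

We also need directions whose linear combinations are spread over many pixels. The next lemma is an adaptive version of the classical construction of Euclidean sections of $\ell_1$ [21].

**Lemma 6.** *Let $I$ be a set of $pd\ge5000M^2$ pixels. At each of a fixed number of steps, at most $M$, let $V_i\subset\mathbb R^I$ be a subspace of codimension at most $2M$ determined by the past. Project a fresh uniform sign vector $s_i\in\{\pm1\}^I$ onto $V_i$, and rescale it to a vector $e_i$ with $\|e_i\|_2=1$. If the projection vanishes, take any such vector in $V_i$. With probability at least $2/3$,*
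$$\Big\|\sum_ia_ie_i\Big\|_q\ge\tfrac14\,p^{1/q-1/2}\,|a|\qquad\text{for all }a\text{ and all }q\ge1.$$

*Proof.* Let $D=pd$, let $P_i$ be the projection onto $V_i$, and let $\|\cdot\|_{q,I}$ denote the norm averaged over $I$. Khintchine's inequality gives $\mathbb E\|\sum_ia_is_i\|_{1,I}\ge|a|/2$. Define
$$X=\sup_{|a|=1}\Big|\,\Big\|\sum_ia_is_i\Big\|_{1,I}-\mathbb E\Big\|\sum_ia_is_i\Big\|_{1,I}\Big|,\qquad Y^2=\sum_i\|s_i-P_is_i\|_{2,I}^2.$$
Symmetrization and contraction [20, Lemma 6.3 and Theorem 4.12] each cost a factor $2$. They bound $\mathbb EX$ by four times the expected Euclidean norm of an average of $D$ independent sign vectors of length at most $M$. Hence $\mathbb EX\le4\sqrt{M/D}$.

Conditionally on the past, $\mathbb E\|s_i-P_is_i\|_{2,I}^2\le2M/D$. Hence $\mathbb EY\le\sqrt2\,M/\sqrt D$.

By Markov's inequality, $X+Y\le\frac14$ with probability at least $2/3$. On this event, $\|\sum_ia_iP_is_i\|_{1,I}\ge|a|/4$ for all $a$. In particular no projection vanishes, and $e_i=\lambda_iP_is_i$ with $\lambda_i\ge p^{-1/2}$. Finally, $\|v\|_q\ge p^{1/q}\|v\|_{1,I}$ for every $v$ supported in $I$. ∎

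We apply the lemma on at most two disjoint sets. In each case $V_i$ is the orthogonal complement in $\mathbb R^I$ of the queries and of the directions chosen so far. Some outcome of the signs satisfies the conclusion on both sets. We fix that outcome, and with it the function $F$.

### E.4 Proof of Theorem 3

Let $\eta=C_1\varepsilon$, with $C_1\ge1$ an absolute constant chosen below. For small enough $c$, we have $\eta\le\frac14$ and $\eta^{q_*}\le\Delta/10$. Choose a set $I$ of $pd$ pixels and a number $\kappa\le1$ as follows.

- If $q\ge1+1/m$, take $\kappa=1$ and $p\in[\eta^q,2\eta^q]$.
- Otherwise, take $\kappa=\eta^{(m-1)/m}$ and $p\in[\frac14,\frac12]$.

Set
$$E=\kappa^{(m+1)/(m-1)}p,\qquad K=\lceil\eta^{q_*/2-1}\rceil,\qquad N=\lfloor\Delta\eta^{-q_*}/10\rfloor.$$
In both cases,
$$\tfrac14\eta^{q_*}\le E\le2\eta^{q_*},\qquad\sqrt{\kappa E}\,p^{1/q-1/2}\ge\tfrac\eta4,\qquad\frac{\sqrt E}K\ge\tfrac\eta4.\tag{9}$$
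Moreover $n_*/(20C_1^2)\le M-1\le n_*$. For large enough $C$, both $I$ and its complement satisfy the size condition of Lemma 6.

Take $s=\mu=1$ and $\xi_j=1$, so that $u_j=c_j$. Run the resisting oracle with directions $e_j$ supported in $I$ and $e_{j,l}$ supported in its complement, drawn as in Lemma 6. These directions are orthonormal for $\langle\cdot,\cdot\rangle$. Define
$$c_j=\sqrt{\kappa/E}\,\langle e_j,x\rangle,\qquad w_{j,l}=\langle e_{j,l},x\rangle/\sqrt E,\qquad\bar F(x)=E\,\Phi.$$

**Gap.** We have $\Phi(0)=0$. By (8) and $\psi\ge-4$, we also have $\Phi\ge-5N$. The gap per pixel is at most $5NE\le\Delta$.

**Smoothness.** By orthonormality and $\kappa\le1$, the Hessian of $F$ has norm at most $4+\sup\varphi''$. Since $e_j$ is supported in $I$, we have $|\langle e_j,a\rangle|\le\sqrt p\,\|a\|_\infty$. For $3\le k\le m+1$, use this bound in $k-2$ arguments and Bessel's inequality in the other two. The constant of $\nabla^kF$ in Assumption 2 is then at most
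$$\sup|\varphi^{(k)}|\;\kappa\,(\kappa p/E)^{(k-2)/2}=\sup|\varphi^{(k)}|\;\kappa^{1-(k-2)/(m-1)}\le\sup|\varphi^{(k)}|.$$
So $F/C_2$ satisfies Assumptions 1–2 for an absolute constant $C_2\ge1$.

**Gradient.** We have
$$\nabla F=\sqrt{\kappa E}\sum_j(\partial_{u_j}\Phi)\,e_j+\sqrt E\sum_{j,l}(\partial_{w_{j,l}}\Phi)\,e_{j,l},$$
and the two sums have disjoint supports. For small enough $c$, the method makes at most $M-1$ queries, so its output has $c_N=0$. Lemmas 5 and 6 and (9) give $\|\nabla F\|_q\ge\sigma\eta/64$ there. With $C_1=128C_2/\sigma$, the gradient of $F/C_2$ has norm at least $2\varepsilon$. Dividing all answers of the resisting oracle by $C_2$ completes the proof. ∎

### E.5 Proof of Theorem 4

Set
$$N=\lceil n^{2q/(2+q)}\rceil,\qquad K=\lceil n^{(2-q)/(2+q)}\rceil,\qquad s=\Big\lfloor\frac d{2N}\Big\rfloor,\qquad\mu=\frac s{41}.$$
Then $n<M\le8n$. For large enough $C$, we also have $s\ge d/(4N)$, $\mu\ge20(M+1)$ and $d/2\ge5000M^2$.

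Choose disjoint sets $I_1,\dots,I_N$ of $s$ pixels each in the first half of the image, and let $u_j$ be the restriction of $x$ to $I_j$. Draw the link directions in the second half as in Lemma 6, and set $w_{j,l}=\sqrt{d/\mu}\,\langle e_{j,l},x\rangle$.

**Patterns.** When the oracle must choose the direction of $c_j$, consider the set of $\xi\in[-\frac1{40},1]^{I_j}$ that have zero sum and are orthogonal to all queries so far. This polytope contains $0$ and has at most $M+1$ equality constraints. Let $\xi_j$ be one of its vertices. At most $M+1$ entries of $\xi_j$ differ from both $-\frac1{40}$ and $1$.

For each entry, $\xi^++40\xi^-$ lies in $[0,1]$ and equals $1$ at both endpoints. Since the entries sum to zero, it follows that
$$\sum_i\xi_{j,i}^+=\sum_i\xi_{j,i}^-\in[\mu-M-1,\ \mu].$$
At least $\mu-2(M+1)\ge0.9\mu$ entries therefore equal $1$, and $\xi_j$ is admissible.

**The inverse problem.** Define
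$$f(x)=2\sum_{i\le d/2}x_i^2+\mu Q+\frac\mu2,\qquad F(x)=f(x)+\sum_{i\le d/2}\psi(x_i).$$
By (8), $f$ is a nonnegative quadratic polynomial, so $f=\frac12|Ax-y|^2$ for some $A$ and $y$. The linear map $x\mapsto\sqrt\mu\,(c_1,\dots,c_N,w)$ has squared Euclidean operator norm at most $2$. Hence $\|A\|_{\rm op}^2\le4+2\cdot4\le16$. Also $F(0)=\mu/2\le d$ and $\inf F\ge-2d$, so the gap per pixel is at most $3$.

**Gradient.** The function $F$ equals $\mu\Phi+\mu/2$ plus the terms $\varphi(x_i)$ of the unused pixels in the first half. Since $n\le M-1$, the output has $c_N=0$, and Lemma 5 applies.

In the first alternative, $|\partial_iF|$ has mean at least $\sigma\mu/s=\sigma/41$ over some $I_j$. Therefore
$$\|\nabla F\|_q\ge\frac\sigma{41}(4N)^{-1/q}.$$

In the second alternative, we use that $\nabla F$ restricted to the second half equals $\sqrt{\mu/d}\,\sum_{j,l}(\partial_{w_{j,l}}\Phi)\,e_{j,l}$. Lemma 6 with $p=\frac12$ gives
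$$\|\nabla F\|_q\ge\frac{\sigma}{16K\sqrt{164N}}.$$

By the choice of $N$ and $K$, both bounds are at least an absolute constant times $n^{-2/(2+q)}$. ∎
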